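# Smoothness Thresholds in the Discrete Maximum Principle with Convexity Only Along the Optimal Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study discrete-time optimal control problems with Lipschitz cost and constraints whose velocity sets are assumed to be convex bodies only along the optimal trajectory. We ask how smooth the dynamics must be for the maximum principle to hold. Although the principle involves only first derivatives, any number of them may be needed. For every $k\ge2$ we construct a polynomial control-to-velocity map with the following property. If the dynamics reduce to this map along the optimal trajectory, the principle holds on every horizon for $C^k$ dynamics, with both the limiting and the Michel-Penot subdifferential, but it can fail for $C^{k-1,1}$ dynamics. For an arbitrary smooth control-to-velocity map with an interior optimal velocity, we characterize the least sufficient $k$ and show that it is finite unless the principle fails for $C^\infty$ dynamics.

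**Keywords.** Discrete maximum principle, nonsmooth optimal control, stable value, subdifferential.

## I. INTRODUCTION AND PRELIMINARIES

Let $T=\{0,\dots,N-1\}$. The subject of this paper is the problem

$$
\left\{\begin{array}{l}
\text{Minimize }\varphi_0(x(1),\dots,x(N))\\
x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t\in T,\\
x(0)=x_0,\\
\varphi_j(x(1),\dots,x(N))\le0,\quad j=1,\dots,r_1,\\
\varphi_j(x(1),\dots,x(N))=0,\quad j=r_1+1,\dots,r_1+r_2.
\end{array}\right.\tag{1}
$$

Here $x(t)\in\mathbb R^n$, the sets $U(t)\subset\mathbb R^m$ are compact, $f(t,\cdot,\cdot)$ is defined on $\mathbb R^n\times\mathbb R^m$, and the $\varphi_j$ are locally Lipschitz. The symbol $\partial$ denotes either the limiting subdifferential [14] or the Michel-Penot subdifferential [11].

Let $(\bar x,\bar u)$ be an optimal process and put $A_t=f_x(t,\bar x(t),\bar u(t))$. We say that *the maximum principle holds* if one can find

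- multipliers $\lambda=(\lambda_0,\dots,\lambda_{r_1+r_2})\ne0$, with $\lambda_j\ge0$ for $j\le r_1$ and $\lambda_j\varphi_j(\bar x)=0$ for $1\le j\le r_1$, and
- subgradients $z_j^*=(z_{1j}^*,\dots,z_{Nj}^*)\in\partial(\lambda_j\varphi_j)(\bar x)$,

for which the solution of

$$
p(N)=-\sum_jz^*_{Nj},\qquad p(t)=A_t^Tp(t+1)-\sum_jz_{tj}^*,\quad 1\le t<N,\tag{2}
$$

satisfies

$$
\langle p(t+1),\bar x(t+1)\rangle=\max_{u\in U(t)}\langle p(t+1),f(t,\bar x(t),u)\rangle,\quad t\in T.\tag{3}
$$

Some convexity is needed for (3). Halkin [7] and Holtzman [9] assume convexity, or directional convexity, of the velocity sets $f(t,x,U(t))$ as the state $x$ varies. The nonsmooth geometric principle of Kipka and Gupta [12] obtains the maximum condition from a structure that is affine in the control at every state. Shvartsman [15] states the principle with convexity only at $x=\bar x(t)$ and with one derivative of $f$, a strict one in the limiting case. His argument varies the control at a single instant, so the multipliers it produces may depend on that instant. An additional hypothesis is in fact necessary.

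**Remark 1.** Suppose that every $\bar x(t+1)$ is interior to $f(t,\bar x(t),U(t))$. Then (3) gives $p\equiv0$, and (2) gives $\sum_jz_j^*=0$. The principle therefore fails if the $\varphi_j$ are affine and the gradients of the cost and the active constraints are linearly independent. We shall apply this to the zero process in the problem

$$
\text{Minimize }-x_1(1)\quad\text{subject to}\quad x(0)=0,\quad x(2)=0,\quad x_1(1)\le s_0,\tag{4}
$$

where $s_0>0$ and $x_1$ is the first coordinate of $x$. For autonomous dynamics with $f(0,0)=0$, that process is optimal whenever $f(x,u)\ne0$ for $0<x_1\le s_0$ and $u\in U$.

For example, identify $\mathbb R^2$ with $\mathbb C$ and take $f(x,u)=(x+u)^2$ and $U=\{|u|\le1,\ \operatorname{Re}u\ge0\}$. Along the zero process both velocity sets are the unit disc. All hypotheses of [15, Theorem 1] hold, but its conclusion does not.

This suggests a question. Fix the dependence of the velocity on the control along the optimal trajectory. *Can additional smoothness of $f$ replace convexity at neighboring states, and how much is required?*

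From now on we normalize $\bar u\equiv0$. A *velocity map* is a pair $(g,U)$ in which $U\subset\mathbb R^m$ is compact and contains $0$, the map $g:\mathbb R^m\to\mathbb R^n$ is $C^\infty$, $g(0)=0$, and $g(U)$ is convex with nonempty interior. A process *has velocity maps* $(g_t,U(t))$ if

$$
f(t,\bar x(t),u)=\bar x(t+1)+g_t(u),\qquad u\in U(t),\ t\in T.
$$

It is *of type $g$* if all these maps equal $(g,U)$.

Define $\kappa(g)$ as the least integer $k\ge1$ such that the maximum principle holds, with both subdifferentials, at every optimal process of type $g$ in every problem (1) with $f(t,\cdot,\cdot)\in C^k$. The horizon and the functions $\varphi_j$ are arbitrary. Put $\kappa(g)=\infty$ if there is no such $k$. We write $C^{k-1,1}$ for the class of maps whose derivatives of order $k-1$ are locally Lipschitz.

Our main result shows that every threshold occurs.

**Theorem 1.** *For every integer $k\ge2$ there are velocity maps $(g,U)$ with $\kappa(g)=k$ of each of the following kinds.*

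*(a) $n=3$, $m=2\lfloor k/2\rfloor+3$, $g$ is polynomial, $U$ is a neighborhood of $0$ diffeomorphic to a closed ball, and $g(U)$ is the unit ball.*

*(b) $n=2$, $m=3$, $g$ is linear, $U$ is connected and semialgebraic, and $g(U)=[-1,1]^2$.*

*In both cases $0$ is the only zero of $g$ in $U$. Moreover, the maximum principle fails at an optimal process of type $g$ in problem (4) for some autonomous $f\in C^{k-1,1}$.*

To describe $\kappa$ in general, let $\|\cdot\|_k$ be the $C^k$ norm on a closed ball centered at $0$ whose interior contains the control sets. A cutoff argument shows that the choice of ball does not matter below. Let $K$ be the interior of the cone generated by $g(U)$.

Call $(g,U)$ *$k$-stable* if the following holds for every $d\in K$. Whenever $s_i\to0+$, $\|e_i\|_k\to0$, and $e_i(u_i)=o(s_i)$ for every sequence $u_i\to0$, the equation

$$
g(u)+e_i(u)=s_id
$$

has a solution in $U$ for all large $i$. If $0\in\operatorname{int}g(U)$, this is equivalent to the existence of $\delta>0$ such that

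$$
\|e\|_k\le\delta\quad\Longrightarrow\quad g+e\text{ has a zero in }U.\tag{5}
$$

In one direction, apply (5) to $e_i-s_id$. In the other, take $d=0$ and $s_i=\|e_i\|_k^{1/2}$.

**Theorem 2.** *Let $k\ge0$, and let an optimal process in (1) have velocity maps $(g_t,U(t))$. Suppose that for $1\le t<N$ the map $(g_t,U(t))$ is $k$-stable, $\|f(t,x,\cdot)-f(t,\bar x(t),\cdot)\|_k\to0$ as $x\to\bar x(t)$, and*

$$
f(t,x,u)-f(t,\bar x(t),u)=A_t(x-\bar x(t))+o(|x-\bar x(t)|)\tag{6}
$$

*as $(x,u)\to(\bar x(t),0)$. Then the maximum principle holds with both subdifferentials.*

The assumptions on $f$ are satisfied if $f(t,\cdot,\cdot)\in C^k$ and $k\ge1$. For an interior optimal velocity there is a converse. In part (c) below, $\mathcal E$ is the ring of $C^\infty$ germs at $0\in\mathbb R^m$, and $I_g$ is the ideal generated by the components of $g$.

**Theorem 3.** *Let $(g,U)$ be a velocity map with $0\in\operatorname{int}g(U)$.*

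*(a) For $1\le k<\infty$, we have $\kappa(g)\le k$ if and only if (5) holds for some $\delta>0$.*

*(b) If $\kappa(g)=\infty$, the maximum principle fails at an optimal process of type $g$ in a problem with $N=4$, affine $\varphi_j$ and $C^\infty$ dynamics.*

*(c) Suppose that $g$ is polynomial, that $0\in\operatorname{int}U$ is its only zero in $U$, and that finitely many polynomial maps $\psi_1,\dots,\psi_r$ span the real vector space $\mathcal E^n/(Dg\,\mathcal E^m+I_g\mathcal E^n)$. Put $G(\mu,u)=g(u)+\sum_i\mu_i\psi_i(u)$. Then $\kappa(g)<\infty$ if and only if $G(\mu,\cdot)$ has a zero in $U$ for all small $\mu$. Otherwise the principle fails at an optimal process of type $g$ in problem (4) with polynomial dynamics.*

**Remark 2.** Theorem 2 does not require strict differentiability, even for the limiting subdifferential. For instance, it applies with $k=0$ if each $g_t$ has a continuous right inverse $\rho:g_t(U(t))\to U(t)$ with $\rho(0)=0$. To verify $0$-stability, apply Brouwer's theorem to $v\mapsto s_id-e_i(\rho(v))$ on a ball of radius $\varepsilon s_i$ about $s_id$. The proof of Theorem 2 uses the nonempty interior of the velocity sets. For the failure of limiting transversality under merely differentiable dynamics in continuous time, see [16].

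**Remark 3.** The thresholds are not confined to the case $p\equiv0$. For $g$ from Theorem 1, consider $(g(u),w)$ on $U\times[0,1]$. Its optimal velocity is a boundary point, and its cone $K$ consists of the vectors $(d',d'')$ with $d''>0$. In the definition of $k$-stability, solve the last equation for $w=w_i(u)$; these functions tend to zero in $C^k$. By (5), the remaining equations have solutions $u_i\in U$, and necessarily $u_i\to0$. Hence $w_i(u_i)=s_i(d''+o(1))\in[0,1]$, and the product map is $k$-stable. The counterexample is unaffected by a decoupled coordinate, so the threshold is again $k$.

For $k=0$, property (5) is the classical notion of a stable value [10], which is governed by extension problems for maps into spheres [6]. The maps in Theorem 1 do not have that property, so no argument valid for all small continuous perturbations can prove the principle for them. Coffman and Lebl [4] remove inessential isolated zeros by continuous and semialgebraic homotopies and ask about smooth ones. The construction in Theorem 1(a) shows that a smooth homotopy need not exist for polynomial maps into $\mathbb R^3$. We do not know whether maps as in (a) exist with $n=2$, and we do not treat velocity sets with empty interior.

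Besides standard algebraic topology [8], we use two known results. The first is in [11] for the Michel-Penot subdifferential and in [14, Theorem 5.21] for the limiting one. The second is in [1, Section 8].

**Lagrange Multiplier Rule.** *Suppose that $\bar x$ minimizes $\varphi_0$ over a closed convex set $\Omega$ subject to the inequality and equality constraints on the $\varphi_j$ in (1). Then there are $\lambda$ and $z_j^*$, with the properties listed before (2), such that $\langle\sum_jz_j^*,x-\bar x\rangle\ge0$ for all $x\in\Omega$.*

**Versality Theorem.** *Let $G$ be as in Theorem 3(c). Every $C^\infty$ germ $F(s,u)$ with $F(0,\cdot)=g$ can be written as $M(s,u)G(\mu(s),\phi(s,u))$, where $M,\mu,\phi$ are smooth, $M(0,u)$ is the identity matrix, $\mu(0)=0$ and $\phi(0,u)=u$.*

Theorem 1(a) rests on the following observation. We regard $g$ as a family of curves in $\mathbb R^3$ whose first coordinate is a monic polynomial of degree $k$. By Rolle's theorem, after a $C^k$-small perturbation each curve still meets a coordinate plane at most $k$ times. We choose the family so that it can be moved off the origin, but only if some curve meets that plane more often. The choice is suggested by the description of spaces of polynomials without common real zeros as finite approximations to loop spaces [13], [17]. The cycle we use is of Bott-Samelson type [3], and the obstruction is the Lusternik-Schnirelmann cup-length argument.

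Sections II, III and IV prove Theorems 1, 2 and 3, respectively.

## II. PROOF OF THEOREM 1

We use Theorem 2, whose proof is independent of this section. By that theorem and Remark 1, it suffices to construct $(g,U)$ of the stated kind satisfying (5), together with a map $f\in C^{k-1,1}$ such that

$$
f(0,u)=g(u),\qquad f(x,u)\ne0\quad\text{for }x_1>0,\ u\in U.\tag{7}
$$

We begin with the simpler part.

### Part (b)

Let $g(u)=(u_1,u_2)$ and

$$
U=\bigcup_{j=0}^k\big\{u:\ |u_1|\le1,\ |u_2|\le1,\ u_3=ju_1,\ (-1)^ju_2\ge-|u_1|^k\big\}.
$$

Each piece is connected and contains $0$. The images of the first two pieces cover $[-1,1]^2$, and $g$ vanishes in $U$ only at $0$.

Let $\varepsilon>0$ be small. If $\|e\|_k$ is sufficiently small, the implicit function theorem gives a curve $(\alpha_1(h),\alpha_2(h),h)$, $|h|\le1$, of zeros of $g+e$, where $\alpha_1,\alpha_2$ have $C^k$ norm at most $\varepsilon$. Suppose that this curve misses $U$. Then $a:=\alpha_1(0)\ne0$, since $U$ contains $\{0\}\times[-1,1]\times\{0\}$.

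For $j=0,\dots,k$, the contraction principle gives $h_j$ with $h_j=j\alpha_1(h_j)$. We have $\alpha_1(h_j)=a(1+O(\varepsilon))$, so the sequence $h_j$ is strictly monotone. Since the corresponding points of the curve lie outside $U$,

$$
(-1)^j\alpha_2(h_j)<-|\alpha_1(h_j)|^k.
$$

All terms of the divided difference

$$
\sum_{j=0}^k\frac{\alpha_2(h_j)}{\prod_{i\ne j}(h_j-h_i)}
$$

therefore have the same sign, and each has modulus at least $(4k)^{-k}$. But the sum equals $\alpha_2^{(k)}(h)/k!$ for some $h$. This is impossible for small $\varepsilon$, which proves (5).

Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(j)=(-1)^j$ for $j=0,\dots,k$. Writing $s=x_1$, put

$$
f(x,u)=\begin{cases}\big(u_1-s,\ u_2+2s^k\psi(u_3/s)\big),&s>0,\\ (u_1-s,\ u_2),&s\le0.\end{cases}
$$

Derivatives of order $j$ of $s^k\psi(u_3/s)$ are $O(s^{k-j})$, uniformly in $u_3$. Thus $f\in C^{k-1,1}$. A zero on the $j$th piece of $U$ with $s>0$ would have $u_1=s$ and $(-1)^ju_2=-2s^k$, contrary to the definition of that piece. This proves (7).

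### Part (a)

Put $\ell=\lfloor k/2\rfloor\ge1$. Identify $\mathbb R^3$ with the imaginary quaternions, and let $S^2$ be its unit sphere. The variable $\tau$ is real and hence commutes with all quaternions.

**Step 1. A family of curves.** Let $W=(S^2)^{\ell+1}$. For $q=(q_1,\dots,q_{\ell+1})\in W$, put $q_0=\mathbf i$ and

$$
\Pi_q(\tau)=(\tau-q_0)(\tau-q_1)\cdots(\tau-q_{\ell+1})=(\tau^2+1)Q_q(\tau)+R_q(\tau).
$$

Here $Q_q$ is monic of degree $\ell$ and $\deg R_q\le1$. Their coefficients are polynomials in $q$, and $|\Pi_q(\tau)|=(\tau^2+1)^{(\ell+2)/2}$.

Let $W'\subset W$ be the set where $q_j=-q_{j-1}$ for some $j\ge1$. Since $(\tau-q_{j-1})(\tau+q_{j-1})=\tau^2+1$, we have $R_q=0$ on $W'$.

Define $\theta:\mathbb C^{\ell+1}\to W$ by

$$
\theta_j(w)=\rho_j\mathbf i\rho_j^{-1},\qquad\rho_j=(1+w_1\mathbf j)\cdots(1+w_j\mathbf j).
$$

The map $w_j\mapsto(1+w_j\mathbf j)\mathbf i(1+w_j\mathbf j)^{-1}$ is an inverse stereographic projection onto $S^2\setminus\{-\mathbf i\}$. Recovering $w_1,w_2,\dots$ successively, we see that $\theta$ is a homeomorphism onto $W\setminus W'$. Consequently, the coefficients of $R_{\theta(w)}$ tend to zero as $|w|\to\infty$. Fix $L>0$ such that $|R_q(\tau)|<|\Pi_q(\tau)|$ for all real $\tau$ and all $q$ in

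$$
W_0=W\setminus\theta(\{|w|<L\}).
$$

Let $\beta(\tau)=\mathbf i$ for even $k$ and $\beta(\tau)=\tau\mathbf i+\mathbf j$ for odd $k$. For $0\le\nu\le1$, define

$$
\Gamma_{q,\nu}=\frac{\Pi_q-(1-\nu)R_q}{\tau^2+1},\qquad P_{q,\nu}=\Gamma_{q,\nu}\,\beta\,\overline{\Gamma_{q,\nu}}.
$$

The curve $P_{q,\nu}$ takes values in $\mathbb R^3$, and

$$
P_{q,\nu}(\tau)=\tau^k(\mathbf i+o(1))\quad\text{as }|\tau|\to\infty,\tag{8}
$$

uniformly in $q$ and $\nu$. For a sufficiently large constant $Z$,

$$
P_{q,\nu}(\tau)\ne0\quad\text{if }\ \nu=1,\ \text{ or }\ q\in W_0,\ \text{ or }\ |\tau|\ge Z.\tag{9}
$$

Finally, $P_{q,0}(\tau)=\tau^k\mathbf i+\sum_{j<k}c_j(q)\tau^j$, where the $c_j$ are polynomial maps.

**Step 2. The velocity map.** For nonzero $y\in\mathbb R^{2\ell+2}=\mathbb C^{\ell+1}$, with first real coordinate $y_1$, set

$$
\sigma(y)=\frac{2y_1y}{|y|^2}-(1,0,\dots,0),\qquad q(y)=\theta(L\sigma(y)).
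$$

We have $|\sigma(y)|=1$, so $q(y)\in W_0$. On the unit sphere, $\sigma$ is even and maps each hemisphere $\{\pm y_1>0\}$ homeomorphically onto the complement of a point. The antipodal map of $S^{2\ell+1}$ preserves orientation, so $\sigma$ has degree $\pm2$.

The components of $c_j(q(y))$ are quotients of homogeneous polynomials of equal degree, with denominators positive for $y\ne0$. Let $\Delta$ be a common denominator, homogeneous of degree $D\ge2$ and positive for $y\ne0$. Then

$$
g(y,\tau)=\tau^k\mathbf i+\sum_{j<k}\Delta(y)^{k-j}c_j(q(y))\tau^j
$$

is a polynomial map $\mathbb R^{2\ell+3}\to\mathbb R^3$. It satisfies $g(0,\tau)=\tau^k\mathbf i$ and

$$
g(y,\tau)=\Delta(y)^kP_{q(y),0}\big(\tau/\Delta(y)\big)\quad(y\ne0),\tag{10}
$$

$$
g(sy,s^D\tau)=s^{Dk}g(y,\tau)\quad(s>0).\tag{11}
$$

By (9), its only zero is the origin.

Put $U=\{|g|\le1\}$. By (11), this is a compact neighborhood of $0$. Each nonzero orbit $s\mapsto(sy,s^D\tau)$ crosses the boundary of $U$ once and transversally, as it does the unit sphere. Sliding along these orbits shows that $U$ is diffeomorphic to a closed ball.

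**Step 3. Two facts about paths.** Let $\mathcal C$ be the space of continuous paths $[-\infty,\infty]\to S^2$ from $(-1)^k\mathbf i$ to $\mathbf i$, with the uniform topology. A nowhere vanishing curve $P$ satisfying (8) defines an element $[P]=P/|P|$ of $\mathcal C$. By (9), we obtain a continuous map

$$
\Phi:W\to\mathcal C,\qquad\Phi(q)=[P_{q,1}].
$$

All homology and cohomology groups below have rational coefficients.

**Lemma 1.** *There is $\omega\in H^2(\mathcal C)$ with $(\Phi^*\omega)^{\ell+1}\ne0$.*

*Proof.* Let $\eta:S^3\to S^2$, $\eta(a)=a\mathbf i\bar a$, be the Hopf fibration. Lift $\beta/|\beta|$ to a path $b$ in $S^3$. Then $\Phi(q)$ is the image under $\eta$ of the path $\Pi_qb/|\Pi_q|$, whose endpoints do not depend on $q$.

Vary one coordinate $q_j$ and fix the others. The paths $(\tau-q_j)/|\tau-q_j|$ are all the meridians of $S^3$ from $-1$ to $1$. They generate $\pi_2$, and hence $H_2$, of the simply connected space of paths with those endpoints. Pointwise multiplication by fixed paths on either side is a homeomorphism of path spaces.

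Furthermore, $\eta$ induces an injection on the homology of path spaces with fixed endpoints. Indeed, after these are identified up to homotopy with loop spaces, it becomes the inclusion of the second factor in the standard splitting $\Omega S^2\simeq S^1\times\Omega S^3$.

Thus $\Phi$ sends each of the $\ell+1$ factor spheres to a nonzero class in $H_2(\mathcal C)$. Choose $\omega$ that is nonzero on all these classes. Then $\Phi^*\omega=\sum_ja_j\omega_j$, where the $\omega_j$ are the standard generators of $H^2(W)$ and all $a_j\ne0$. Hence

$$
(\Phi^*\omega)^{\ell+1}=(\ell+1)!\,a_1\cdots a_{\ell+1}\,\omega_1\cdots\omega_{\ell+1}\ne0.\qquad\blacksquare
$$

Choose $2\ell+2$ distinct points on the equator $S^2\cap\mathbf i^\perp$. Let $O_j\subset\mathcal C$ be the open set of paths avoiding the $j$th point, and put $\mathcal O=\bigcup_jO_j$. Since $k<2\ell+2$, every path that meets the equator at most $k$ times belongs to $\mathcal O$.

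**Lemma 2.** *The restriction of $\omega^{\ell+1}$ to $\mathcal O$ is zero.*

*Proof.* Each $O_j$ is a space of paths in a plane with fixed endpoints, so it is contractible. For $i\ne j$, the set $O_i\cap O_j$ is a space of paths in an annulus. Lifting to the universal cover shows that its path components are contractible. The Mayer-Vietoris sequence therefore gives $H^2(O_i\cup O_j)=0$.

The $\ell+1$ open sets $V_j=O_{2j-1}\cup O_{2j}$ cover $\mathcal O$, and $\omega|_{\mathcal O}$ lifts to each $H^2(\mathcal O,V_j)$. The product of these lifts lies in $H^{2\ell+2}(\mathcal O,\mathcal O)=0$. $\blacksquare$

**Step 4. Verification of (5).** Fix a smooth cutoff $\chi$ that equals one near $0$ and has compact support in $\operatorname{int}U\cap\{|y|<1\}$. Suppose that $g+e$ has no zero in $U$. If $\|e\|_k$ is sufficiently small, then $F=g+\chi e$ has no zero in $\mathbb R^m$, and

$$
\frac{\partial^k}{\partial\tau^k}\langle F(y,\tau),\mathbf i\rangle\ge\frac{k!}{2}\quad\text{everywhere}.
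$$

By Rolle's theorem, $y\mapsto[F(y,\cdot)]$ is a continuous map of the ball $\{|y|\le1\}$ into $\mathcal O$. The map $\Phi_0(q)=[P_{q,0}]$ likewise sends $W_0$ into $\mathcal O$. For $|y|=1$ we have $F=g$. By (10), rescaling $\tau$ gives a homotopy in $\mathcal O$ between $[F(y,\cdot)]$ and $\Phi_0(q(y))$ on that sphere.

Let $X$ be obtained by attaching the ball $\{|y|\le1\}$ to $W_0$ along $y\mapsto q(y)$. We have just shown that $\Phi_0$ extends to a map $\Psi:X\to\mathcal O$.

Define $h:X\to W$ to be the identity on $W_0$ and $y\mapsto\theta(L|y|\sigma(y))$ on the ball. The space $W$ is also obtained from $W_0$ by attaching one cell of dimension $2\ell+2$, and $h$ has degree $\pm2$ between these cells. By the five lemma, $h^*$ is an isomorphism in rational cohomology.

By (9), the maps $q\mapsto[P_{q,\nu}]$ form a homotopy in $\mathcal C$ from $\Phi_0$ to $\Phi|_{W_0}$. Hence $\Psi^*\omega$ and $h^*\Phi^*\omega$ have the same restriction to $W_0$. The restriction $H^2(X)\to H^2(W_0)$ is injective because $2\ell+2>2$. Therefore

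$$
\Psi^*\omega=h^*\Phi^*\omega.
$$

The $(\ell+1)$st power of the left side is zero by Lemma 2, while that of the right side is nonzero by Lemma 1. This contradiction proves (5).

Taking constant $e$ in (5), we see that the image of $g$ contains a neighborhood of $0$. By (11), $g$ maps onto $\mathbb R^3$. Thus $g(U)$ is the unit ball.

**Step 5. Verification of (7).** Put $\tilde q(y)=\theta(L\min\{|y|,1\}\sigma(y))$, with $\tilde q(0)=\theta(0)$. Choose a positive continuous function $\tilde\Delta$ equal to $\Delta$ for $|y|\ge1$. Choose also a continuous, compactly supported $\nu:\mathbb R^m\to[0,1]$ equal to one on $\{|y|\le1,\ |\tau|\le Z\tilde\Delta(y)\}$. By (9), the map

$$
\tilde g(y,\tau)=\tilde\Delta(y)^kP_{\tilde q(y),\nu(y,\tau)}\big(\tau/\tilde\Delta(y)\big)
$$

has no zeros.

Outside a compact set we have $\langle\tilde g,g\rangle>0$. For $|y|\ge1$ this follows from (10), and for $|y|\le1$ it follows from (8). Let $\chi_1:\mathbb R^m\to[0,1]$ be a compactly supported cutoff equal to one on that compact set. Then $g+\chi_1(\tilde g-g)$ has no zeros. Mollifying the second summand, we obtain $E\in C_c^\infty(\mathbb R^m;\mathbb R^3)$ such that $g+E$ has no zeros.

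With $s=x_1$, define

$$
f(x,y,\tau)=\begin{cases}g(y,\tau)+s^{Dk}E(y/s,\tau/s^D),&s>0,\\ g(y,\tau),&s\le0.\end{cases}
$$

For $0<s\le1$, every derivative of order $j\le k$ of the added term is $O(s^{D(k-j)})$, uniformly in $(y,\tau)$. Hence $f\in C^{k-1,1}$. For $s>0$, equation (11) gives

$$
f(x,y,\tau)=s^{Dk}(g+E)(y/s,\tau/s^D)\ne0.
$$

This proves (7) and completes the proof of Theorem 1. $\blacksquare$

## III. PROOF OF THEOREM 2

The argument uses a cone of feasible directions, in the manner of [5]. Let $K_t$ be the interior of the cone generated by $g_t(U(t))$. With $\xi(0)=0$, define

$$
C=\{\xi\in\mathbb R^{nN}:\ \xi(t+1)-A_t\xi(t)\in K_t\text{ for all }t\in T\},
$$

where the term $A_0\xi(0)$ is read as zero. This is a nonempty open convex cone.

We claim that if $\xi_i\to\xi\in C$ and $s_i\to0+$, then $\bar x+s_i\xi_i$ is a trajectory for all large $i$.

For $t=0$, choose a simplex in $K_0$ with $\xi(1)$ in its interior. The set $g_0(U(0))$ is convex and contains $0$, so it contains all sufficiently small positive multiples of this simplex. Hence it contains $s_i\xi_i(1)$ for large $i$.

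For $t\ge1$, put $d=\xi(t+1)-A_t\xi(t)$ and

$$
e_i(u)=f(t,\bar x(t)+s_i\xi_i(t),u)-f(t,\bar x(t),u)-s_i\xi_i(t+1)+s_id.
$$

Then $\|e_i\|_k\to0$, and (6) gives $e_i(u_i)=o(s_i)$ whenever $u_i\to0$. By $k$-stability, for large $i$ there is $u\in U(t)$ with $g_t(u)+e_i(u)=s_id$. Equivalently,

$$
f(t,\bar x(t)+s_i\xi_i(t),u)=\bar x(t+1)+s_i\xi_i(t+1).
$$

This proves the claim.

Let $S\subset C$ be nonempty, compact and convex. By the claim and compactness, there is $s_0>0$ such that the compact convex set

$$
\Omega=\{\bar x+s\xi:\ 0\le s\le s_0,\ \xi\in S\}
$$

consists of trajectories. The Lagrange Multiplier Rule gives $\lambda$ and $z_j^*$ with

$$
\Big\langle\sum_jz_j^*,\xi\Big\rangle\ge0\tag{12}
$$

for all $\xi\in S$.

For either subdifferential, the sets $\partial(\pm\varphi_j)(\bar x)$ are compact, and $\partial(c\varphi)=c\,\partial\varphi$ for $c\ge0$. We may therefore normalize $|\lambda|=1$, and the admissible collections $(\lambda,z^*)$ then form a compact set. Exhausting $C$ by an increasing sequence of sets $S$, we obtain one collection for which (12) holds on all of $C$.

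Define $p$ by (2). Summation by parts turns (12) into

$$
\sum_{t\in T}\langle p(t+1),\xi(t+1)-A_t\xi(t)\rangle\le0,\qquad\xi\in C.
$$

The vectors $\xi(t+1)-A_t\xi(t)$ range independently over the cones $K_t$. Hence $\langle p(t+1),d\rangle\le0$ for all $d$ in the closure of $K_t$. That closure contains $g_t(U(t))$, which gives (3). $\blacksquare$

## IV. PROOF OF THEOREM 3

**Parts (a) and (b).** By Theorem 2, property (5) implies $\kappa(g)\le k$.

Suppose that (5) fails for every $\delta>0$. Choose $e_i$, $i\ge1$, such that $g+e_i$ has no zero in $U$ and $\|e_i\|_k\le2^{-i^2}$. In part (b), property (5) fails for every $k$, so we can require $\|e_i\|_i\le2^{-i^2}$ instead. Using a fixed cutoff and mollification, we may take the $e_i$ to be $C^\infty$ and supported in the ball defining the norms.

Let $\chi\in C_c^\infty((2/5,3/2))$ equal one on $[1/2,1]$. The functions $\chi(2^is)$ with indices of the same parity have disjoint supports. Define

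$$
f(0,x,u)=f(2,x,u)=g(u),
$$

$$
f(1,x,u)=g(u)+\sum_{i\text{ odd}}\chi(2^ix_1)e_i(u),\qquad
f(3,x,u)=g(u)+\sum_{i\text{ even}}\chi(2^ix_1)e_i(u).
$$

The $C^k$ norm of the $i$th term is $O(2^{ik-i^2})$, so the dynamics are $C^k$. In part (b), this estimate holds for every fixed $k$ and all large $i$, so they are $C^\infty$.

Consider the problem of minimizing $-x_1(1)$ subject to

$$
x(0)=0,\qquad x(2)=x(4)=0,\qquad x_1(3)=x_1(1),\qquad x_1(1)\le\tfrac12.
$$

Suppose that a feasible process has $s=x_1(1)>0$. Then $2^is\in[1/2,1]$ for some $i\ge1$. According to the parity of $i$, either $x(2)$ or $x(4)$ equals $g(u)+e_i(u)$ for some $u\in U$. This value is nonzero, a contradiction.

Thus the zero process is optimal. It is of type $g$, and the maximum principle fails at it by Remark 1.

**Part (c).** Since $0$ is the only zero of $g$ in $U$, all zeros of $G(\mu,\cdot)$ in $U$ tend to $0$ as $\mu\to0$.

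Suppose that $\kappa(g)=\infty$. Regard the map $f(1,\cdot,\cdot)$ from part (b) as a function $F(s,u)$ of $s=x_1$ and $u$. It is a smooth deformation of $g$ with no zero in $U$ for $s=2^{-i}$, $i$ odd. Apply the Versality Theorem. For small $s$, the image under $\phi(s,\cdot)$ of a small neighborhood of $0$ contains a fixed neighborhood of $0$. Hence $G(\mu(2^{-i}),\cdot)$ has no zero in that neighborhood, and therefore none in $U$, for all large odd $i$.

Conversely, suppose that $G(\mu,\cdot)$ has no zero in $U$ for some arbitrarily small $\mu$. Fix a closed ball $B\subset U$ centered at $0$. The set

$$
\Lambda=\{\mu:\ G(\mu,\cdot)\text{ has no zero in }B\}
$$

is open and semialgebraic, and $0$ belongs to its boundary. The Nash curve selection lemma [2, Proposition 8.1.13] gives an analytic semialgebraic curve $\mu(s)$ with $\mu(0)=0$ and $\mu(s)\in\Lambda$ for small $s>0$.

The distance from $\mu(s)$ to the complement of $\Lambda$ is a positive semialgebraic function. It is therefore at least $s^J$ for some integer $J\ge1$ and all small $s>0$. The Taylor polynomial $\tilde\mu$ of $\mu$ of degree $J$ then also lies in $\Lambda$ for small $s>0$.

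The polynomial dynamics $f(x,u)=G(\tilde\mu(x_1),u)$ satisfy $f(0,\cdot)=g$ and have no zero with $u\in U$ and $0<x_1\le s_0$, provided $s_0$ is small. By Remark 1, the maximum principle fails in (4). In particular, $\kappa(g)=\infty$. $\blacksquare$
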